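# Convergence of EXTRA to Global Minimizers in Non-convex Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for **EXTRA** on general non-convex problems stop at second-order stationary points, so they allow convergence to spurious local minimizers. We show that **EXTRA** can do better when mixing is weak relative to the step-size. The local copies then oscillate, and the oscillation in effect replaces each local objective by its convex envelope. We prove this for objectives that are convex functions of Gram matrices, on the complete graph and, with two copies per node, on every connected graph. For almost every primal-dual initialization and all sufficiently small step-sizes, i) the network average minimizes the sum of the convex envelopes to any prescribed accuracy; and ii) if there is no duality gap and the solution is nondegenerate, all agents converge linearly to the global minimizer. The algorithm uses only gradients of the original objectives and injects no noise. In particular, it localizes every generic three-dimensional sensor network whose sensors lie inside the convex hull of the anchors and measure the distances to their Delaunay neighbors. Such problems can have exponentially many spurious local minimizers.

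## I. Introduction

Many estimation and learning tasks on a network take the form

$$
\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{i=1}^m f_i(x). \tag{1}
$$

The $m\ge2$ agents are the vertices of a connected undirected graph $\mathcal G$, and agent $i$ knows only $f_i$. Let $\hat x=(\hat x_1,\dots,\hat x_m)$ collect the local copies of $x$, and let $F(\hat x)=\sum_i f_i(\hat x_i)$. With step-size $\alpha$ and mixing matrices $\mathbf W,\mathbf V$, the primal-dual form of **EXTRA** [1] is

$$
\hat x^{k+1}=\mathbf W\hat x^k+\hat y^k-\alpha\nabla F(\hat x^k),\qquad
\hat y^{k+1}=\hat y^k+(\mathbf W-\mathbf V)\hat x^k, \tag{2}
$$

where $\sum_i\hat y_i^0=0$.

Qin and Pu [2] treat (2) as a dynamical system and study its convergence to stationary points and its avoidance of strict saddles. Second-order guarantees for related primal-dual and gradient tracking methods appear in [3], [4], and non-convex rates in [5]. In these analyses the coupling between agents dominates the curvature of their objectives. The conclusions match those for gradient descent on $f$, and do not distinguish local from global minimizers.

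The instability argument in [2] involves the smallest eigenvalue of the block-diagonal matrix $\nabla^2F$. This eigenvalue can be negative even at a strict local minimizer of $f$. Can negative curvature seen by individual agents push the network out of a spurious minimizer? If so, where does the network go?

Splitting methods are known empirically to escape such traps [6]. For Douglas–Rachford splitting in phase retrieval, Fannjiang and Zhang [7] prove that attracting fixed points are solutions. Global convergence is known in special geometries, such as a sphere and a line [8]. For sensor localization, first-order methods on the non-convex loss are known to reach critical points [9]. Spurious minimizers exist even when all distances are measured, although in that case they disappear in a sufficiently high ambient dimension [10]. One can also solve an explicit convex relaxation [11], [12]. We show that **EXTRA** carries out such a relaxation through its own dynamics:

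1. Theorem III.1 describes (2) for small $\alpha$, on any graph and at any fixed ratio of mixing strength to step-size. The mean and the oscillation amplitudes follow a gradient flow.
2. Theorem III.2 shows that, for convex functions of Gram matrices, the network average minimizes the sum of the local convex envelopes to any prescribed accuracy.
3. Theorem III.3 shows linear convergence to the global minimizer when the duality gap vanishes and the solution is nondegenerate. This persists under small measurement errors. Corollary III.1 applies it to localization.

To our knowledge, this is the first global optimality guarantee for **EXTRA** on a class of problems with spurious strict local minimizers. The proofs use three classical ideas: averaging of weakly nonlinear oscillators [13], [14], the rank argument for Burer–Monteiro factorizations [15], [16], and equilibrium stresses of cable frameworks [17], [18]. They do not rely on the theorems of [2].

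Section II fixes the setting, Section III states the results, and Section IV proves them. Section V works out an example.

### A. Notation

An $m\times m$ matrix acts on stacked vectors through its Kronecker product with $\mathbf I_n$. The average of the blocks of $w$ is $\bar w$, and $\dagger$ denotes the pseudoinverse. Complex spaces are treated as real Euclidean spaces, and $\mathrm i$ is the imaginary unit. A dot denotes the Euclidean or Frobenius inner product. We write $\langle\phi\rangle=\lim_{T\to\infty}T^{-1}\int_0^T\phi(t)\,dt$.

## II. Assumptions and Supporting Results

### A. Definitions and Assumptions

**Definition II.1.** A point is *second-order stationary* for a function if the gradient vanishes there and the Hessian is positive semidefinite.

**Definition II.2.** The *convex envelope* $f_i^{**}$ is the largest convex function below $f_i$. Put $f_{\rm cvx}=\sum_i f_i^{**}$. The *duality gap* of (1) is $\inf f-\inf f_{\rm cvx}$.

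**Assumption II.1 (Analyticity).** Each $f_i$ is real analytic.

**Assumption II.2 (Mixing matrices).** The matrix $\mathbf L\succeq0$ is symmetric, has null space $\operatorname{span}\{\mathbf 1\}$, and satisfies $\mathbf L_{ij}=0$ for distinct non-adjacent agents. For fixed $\theta\in(0,\frac12]$ and $\beta>0$,

$$
\mathbf W=\mathbf I-\frac{\alpha\beta}{1-\theta}\mathbf L,\qquad
\mathbf V=\theta\mathbf I+(1-\theta)\mathbf W=\mathbf I-\alpha\beta\mathbf L .
$$

For small $\alpha$, these matrices satisfy the conditions of [1], [2]. The parameter $\beta$ measures mixing strength per unit step-size. Set $h=\sqrt{\alpha\beta\theta/(1-\theta)}$, so that $\mathbf V-\mathbf W=h^2\mathbf L$.

**Assumption II.3 (Initialization).** We have $\hat y^0=h\hat s$. The law of $(\hat x^0,\hat s)$ is independent of $\alpha$ and $\beta$, has bounded support, and is absolutely continuous on the space $\{(\hat x,\hat s):\sum_i\hat s_i=0\}$.

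Thus the dual variable is randomized, as in [3]. One exchange between neighbors suffices to generate $\hat s$.

**Assumption II.4 (Gram structure).** For each $i$ there are a surjective linear map $A_i$ and a vector $c_i$ with

$$
A_ix-c_i=(v,Z_1,\dots,Z_r),\qquad Z_j\in\mathbb R^{d_j\times n_j},\quad d_j\ge3n_j,
$$

where $v$ is a vector, such that

$$
f_i(x)=g_i(q_i(x)),\qquad q_i(x)=(v,Z_1^\top Z_1,\dots,Z_r^\top Z_r).
$$

Each $g_i$ is convex, coercive and real analytic, and $\bigcap_i\ker A_i=\{0\}$. The number and sizes of the blocks may depend on $i$, and any part may be absent.

We write $\mathcal K_i=\{(0,M_1,\dots,M_r):M_j\succeq0\}$. A basic example is the squared range error $(\|x-c\|^2-d^2)^2$ on $\mathbb R^3$. The condition $d_j\ge 3n_j$ is local and does not involve the size of the network.

**Assumption II.5 (Network).** One of the following holds.

**(C) Complete graph.** We have $\mathbf L=\mathbf I-\frac1m\mathbf 1\mathbf 1^\top$ and $\sum_i\ker A_i=\mathbb R^n$. The latter holds if each coordinate of $x$ is unused by at least one agent.

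**(D) Any connected graph, with two copies per node.** There is $\mu\ge0$ with $\nabla^2f_i\succeq-\mu\mathbf I$ for all $i$. Node $i$ runs two agents $i^+$ and $i^-$, both with objective $f_i$. If $\mathbf L_0$ is the Laplacian of $\mathcal G$ and $\lambda_+$ its smallest positive eigenvalue, then

$$
\mathbf L=\gamma\mathbf L_0\otimes\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}
+\mathbf I_m\otimes\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
$$

Here $\mu+1<\beta\gamma\lambda_+<\mu+2$, and no eigenvalue of $\gamma\mathbf L_0$ is the square of a positive integer.

The last condition excludes only finitely many $\gamma$ in the stated interval. In case (D), $F$ and (2) refer to the $2m$ agents, while $f$ and $f_{\rm cvx}$ keep their original meaning. Each node still sends one vector per iteration, namely the mean of its two copies. Put $\kappa=1$ in case (C) and $\kappa=2$ in case (D).

**Assumption II.6 (Zero gap and nondegeneracy).** The duality gap is zero, and a global minimizer $x^\star$ of $f$ satisfies:

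1. $\nabla^2g_i(q_i(x^\star))\succ0$ for all $i$;
2. no $e\ne0$ has $Dq_i(x^\star)e\in-\mathcal K_i$ for all $i$.

For range measurements, condition 2 says that every nonzero motion lengthens some measured distance to first order.

### B. Algorithm Review and Supporting Results

Define

$$
F_\beta(\hat x)=F(\hat x)+\tfrac\beta2\,\hat x\cdot\mathbf L\hat x,\qquad
\Omega=\mathbf L^{1/2},\qquad R(t)=e^{-\mathrm it\Omega}.
$$

The maps $R(t)$ are isometries of $\mathcal U=\{\hat x+\mathrm i\hat b:\sum_i\hat b_i=0\}$ and fix every consensual point $\mathbf 1\otimes x$. Since (2) preserves $\sum_i\hat y_i^k=0$, its state is encoded by

$$
u^k=\hat x^k+\mathrm i\left(h^{-1}\Omega^\dagger\hat y^k-\tfrac h2\Omega\hat x^k\right)\in\mathcal U .
$$

**Lemma II.1.** For fixed $\beta$ and $\alpha\to0$, uniformly on bounded sets,

$$
u^{k+1}=R(h)u^k-\alpha\nabla F_\beta(\operatorname{Re}u^k)+O(\alpha h). \tag{3}
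$$

*Proof.* Let $\hat b^k=\operatorname{Im}u^k$. Substituting $\hat y^k=h\Omega\hat b^k+\frac{h^2}2\mathbf L\hat x^k$ into (2) gives

$$
\begin{aligned}
\hat x^{k+1}&=\hat x^k+h\Omega\hat b^k-\tfrac{h^2}2\mathbf L\hat x^k-\alpha\nabla F_\beta(\hat x^k),\\
\hat b^{k+1}&=\hat b^k-\tfrac h2\Omega(\hat x^k+\hat x^{k+1}).
\end{aligned}
$$

Compare with $R(h)=\mathbf I-\mathrm ih\Omega-\frac{h^2}2\mathbf L+O(h^3)$, and use that $h^2$ is proportional to $\alpha$. ∎

We use three standard facts.

- **(F1) Weyl's theorem.** Let $\mathbb T$ be the closure of $\{R(t):t\in\mathbb R\}$, a compact group. The average of a continuous function on $\mathbb T$ along $R(t)$, $t\in[t_0,t_0+S]$, tends to its Haar integral as $S\to\infty$. The convergence is uniform in $t_0$ and over bounded equicontinuous families.
- **(F2)** A bounded trajectory of the gradient flow of a real analytic function converges to a stationary point [19].
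- **(F3)** Let a $C^1$ self-map of Euclidean space have everywhere invertible derivative. The points whose orbits converge to a fixed point having an eigenvalue of modulus greater than one form a null set [20, Theorem 2].

The *averaged potential* is

$$
\Phi(w)=\big\langle F_\beta(\operatorname{Re}R(t)w)\big\rangle
=\int_{\mathbb T}F_\beta(\operatorname{Re}Rw)\,dR,\qquad w\in\mathcal U. \tag{4}
$$

It is real analytic and invariant under $R(t)$. Its gradient is $\langle G(t,w)\rangle$, where

$$
G(t,w)=R(-t)\nabla F_\beta(\operatorname{Re}R(t)w).
$$

**Lemma II.2.** If $F_\beta$ is coercive, so is $\Phi$. If $\phi$ is continuous and coercive, so is $(y,z)\mapsto\langle\phi(y+\operatorname{Re}e^{-\mathrm it}z)\rangle$, for real $y$ and complex $z$.

*Proof.* A nonnegative function with mean $a$ and maximum at most $3a$ is at least $a/2$ on a set of probability at least $1/6$. Apply this to $\|\operatorname{Re}Rw\|^2$, whose mean is at least $\|w\|^2/2$. For the second claim, apply it to $\|y+\operatorname{Re}e^{-\mathrm it}z\|^2$, whose mean is $\|y\|^2+\|z\|^2/2$. ∎

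## III. Main Results

Below, "for all small $\alpha$" means for $0<\alpha<\alpha_0$, where $\alpha_0>0$ may depend on the problem, on the other parameters, and on the realized initialization.

### A. Averaged Dynamics

Let $\varphi_t$ be the flow of $\dot w=-\nabla\Phi(w)$, and put $w^\circ=\hat x^0+\mathrm i\Omega^\dagger\hat s$.

**Theorem III.1.** Let Assumptions II.1–II.3 hold, and let $F_\beta$ be coercive. Then $\varphi_t(w^\circ)$ converges to a point $w^\infty$, which is almost surely second-order stationary for $\Phi$. Moreover:

1. For every $T>0$,
$$
\lim_{\alpha\to0}\ \max_{k\le T/\alpha}\|u^k-R(kh)\varphi_{\alpha k}(w^\circ)\|=0.
$$
2. For every $\varepsilon>0$ and all small $\alpha$, we have $\limsup_k\Phi(u^k)\le\Phi(w^\infty)+\varepsilon$.
3. If $w^\infty$ is consensual and $\nabla^2\Phi(w^\infty)\succ0$, then there are $C,c>0$ such that, for all small $\alpha$ and all $k$, we have $\|\hat x^k-w^\infty\|\le Ce^{-c\alpha k}$.

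### B. Global Guarantees of EXTRA

**Theorem III.2.** Let Assumptions II.1–II.5 hold. For every $\varepsilon>0$ there is $\beta_0>0$ with the following property. For each $\beta\in(0,\beta_0]$, almost surely, for all small $\alpha$,

$$
\limsup_{k\to\infty}f_{\rm cvx}(\bar x^k)\le\inf f_{\rm cvx}+\varepsilon .
$$

If the duality gap exceeds $\varepsilon$, then in addition $\hat x^k$ does not converge.

**Theorem III.3.** Let Assumptions II.1–II.6 hold. There is $\beta_0>0$ such that, for each $\beta\in(0,\beta_0]$, almost surely, for all small $\alpha$, every local copy converges linearly to the global minimizer $x^\star$.

For each such $\beta$ there is also $\tau_0>0$ with the following property. If each $f_i$ is replaced by $f_i^\tau(x)=g_i(q_i(x)-\tau_i)$ with $\|\tau\|\le\tau_0$, the same conclusion holds with the unique global minimizer of $\sum_if_i^\tau$ as the limit.

**Remark 1.** By dominated convergence, the probability of each conclusion tends to one as a deterministic step-size $\alpha$ tends to zero. The initial law may be concentrated arbitrarily close to a spurious local minimizer. The perturbed problem in Theorem III.3 need not have zero duality gap.

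For localization, let $p_j\in\mathbb R^3$ be the positions of the nodes. Anchors have known positions, and $x$ collects the unknown sensor positions. Given distances $d_{jl}$ for a set $\mathcal M$ of pairs, each containing a sensor, put

$$
f(x)=\sum_{\{j,l\}\in\mathcal M}\big(\|p_j-p_l\|^2-d_{jl}^2\big)^2. \tag{5}
$$

Assign each sensor–anchor term to its anchor, and each sensor–sensor term to either endpoint.

**Corollary III.1.** Suppose that no four true positions are coplanar and no five are cospherical. Suppose that every sensor lies in the interior of the convex hull of the anchors, and that $\mathcal M$ contains every Delaunay edge incident to a sensor. Then, with exact distances, (5) satisfies Assumptions II.1, II.4 and II.6 and the curvature bound in (D).

Hence, in the sense of Theorem III.3, **EXTRA** with two copies per node recovers the true positions over any connected communication graph. With sufficiently small measurement errors, it finds the global minimizer of (5). On the complete graph one copy suffices, provided each sensor is absent from some local objective.

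## IV. Proofs

### A. Proof of Theorem III.1

Put $w^k=R(-kh)u^k$. Then $\Phi(w^k)=\Phi(u^k)$.

**Lemma IV.1.** Let $F^r$, $r\in[0,r_0]$, be objectives whose gradients and Hessians are jointly continuous in $(r,\hat x)$. Let $\Phi^r$ be their potentials and $\varphi^r$ the corresponding flows. Suppose that $\|\varphi_t^r(w)\|\le\varrho$ for all $r$, all $t\in[0,T]$, and all $w$ in a set $B$. Then the iterates of (2) for $F^r$ satisfy

$$
\max_{k\le T/\alpha}\|w^k-\varphi^r_{\alpha k}(w^0)\|\to0\qquad(\alpha\to0),
$$

uniformly in $r$ and $w^0\in B$.

*Proof.* We work in the ball of radius $\varrho+1$ and suppress $r$. On this ball, $G$ is bounded and Lipschitz in $(t,w)$, uniformly in $r$. By (3),

$$
w^{k+1}=w^k-\alpha G(kh,w^k)+O(\alpha h).
$$

Fix $\varepsilon>0$. By (F1), there is $S$ such that the average of $G(\cdot,w)$ over any interval of length at least $S$ is within $\varepsilon$ of $\nabla\Phi(w)$. Let $N=\lceil S/h\rceil$ and $\Delta=\alpha N$. Then $\Delta\to0$ as $\alpha\to0$.

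During $N$ steps, $w^k$ moves by $O(\Delta)$. Replacing a Riemann sum of mesh $h$ by its integral gives

$$
w^{k+N}=w^k-\Delta\nabla\Phi(w^k)+O\big(\Delta(\varepsilon+h+\Delta)\big).
$$

The flow over time $\Delta$ satisfies the same relation. Its distance $\delta_j$ from the iterates after $j$ blocks therefore obeys

$$
\delta_{j+1}\le(1+C\Delta)\delta_j+C\Delta(\varepsilon+h+\Delta),\qquad\delta_0=0.
$$

Thus the distance is at most $C'(\varepsilon+h+\Delta)$ at every step up to time $T$, as long as the iterates stay in the ball. The constant $C'$ is independent of $\varepsilon$ and $\alpha$. For small $\varepsilon$ and $\alpha$ this bound is below $1/2$, and single steps have length $O(\alpha)$, so the iterates cannot leave the ball. Let $\alpha\to0$ and then $\varepsilon\to0$. ∎

**Proof of Theorem III.1.** By Lemma II.2 and (F2), the flow exists for all $t\ge0$ and converges. The map $\varphi_1$ has invertible derivative everywhere, and this derivative equals $e^{-\nabla^2\Phi}$ at a stationary point. The law of $w^\circ$ is absolutely continuous on $\mathcal U$. Hence (F3) shows that $w^\infty$ is almost surely second-order stationary.

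*Part 1.* Apply Lemma IV.1 to a constant family, noting that $u^0=w^\circ+O(h)$.

*Part 2.* By Sard's theorem, choose a regular value $a$ of $\Phi$ with $\Phi(w^\infty)<a<\Phi(w^\infty)+\varepsilon/2$. The set $B=\{\Phi\le a\}$ is compact, and $\max_B\Phi\circ\varphi_1<a$. By Part 1, $u^k$ enters $B$ for all small $\alpha$.

The recursion is autonomous, so Lemma IV.1 can be restarted from any $u^k\in B$. For small $\alpha$, it gives $u^{k+\lceil1/\alpha\rceil}\in B$, with $\Phi\le a+\varepsilon/2$ at the intermediate steps. Induction proves the claim.

*Part 3.* Write $\hat x^\star=w^\infty$. The vector $\nabla\Phi(\hat x^\star)$ is the projection of $\nabla F(\hat x^\star)$ onto the consensual subspace, so the blocks of $\nabla F(\hat x^\star)$ sum to zero. Therefore $(\hat x^\star,\alpha\nabla F(\hat x^\star))$ is an admissible fixed point of (2). Its complex coordinate is $u^\star=\hat x^\star+O(h)$.

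For $r>0$, the sequence $(u^k-u^\star)/r$ encodes the iterates of (2) for

$$
F^r(\hat x)=r^{-2}\big[F(\hat x^\star+r\hat x)-F(\hat x^\star)-r\nabla F(\hat x^\star)\cdot\hat x\big].
$$

This family extends to $r=0$ by its quadratic limit. Its potentials satisfy $\nabla\Phi^r(0)=0$ and $\nabla^2\Phi^r(w)=\nabla^2\Phi(\hat x^\star+rw)$. For some $r_0>0$, they are therefore uniformly strongly convex on the unit ball when $r\le r_0$. Their flows preserve this ball and map it into the ball of radius $1/4$ after a common time $T$.

Let $N=\lceil T/\alpha\rceil$. Lemma IV.1 shows that, for small $\alpha$ and simultaneously for all $r\in(0,r_0]$,

$$
\|u^k-u^\star\|\le r\quad\Longrightarrow\quad\|u^{k+N}-u^\star\|\le r/2,
$$

with distance at most $2r$ in between. By Part 1, the hypothesis holds with $r=r_0$ after $O(1/\alpha)$ steps. Iterating and taking real parts proves the claim. ∎

### B. Proof of Theorem III.2

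We first reduce $\Phi$ to a problem in which each agent chooses its own ellipse. For $\zeta_i\in\mathbb C^n$, put

$$
\xi_i(t)=\operatorname{Re}e^{-\mathrm it}\zeta_i,\qquad
\psi_i(x,\zeta_i)=\langle f_i(x+\xi_i)\rangle,
$$

$$
\Psi_\beta(x,\zeta)=\sum_{i=1}^m\psi_i(x,\zeta_i)+\tfrac\beta4\|\zeta\|^2 .
$$

The domain of $\Psi_\beta$ is $\mathbb R^n\times\mathcal S$. Here $\mathcal S=\{\zeta:\sum_i\zeta_i=0\}$ in case (C), and $\mathcal S=(\mathbb C^n)^m$ in case (D).

**Lemma IV.2.** Let Assumptions II.1–II.5 hold, with $\beta\le1$.

1. $F_\beta$ is coercive, and $\Phi(w^\circ)\le\kappa C_0$ for a constant $C_0$ independent of $\beta$ and of the realization.
2. Every second-order stationary point $w$ of $\Phi$ has blocks $x+\zeta_i$ in case (C), or $x\pm\zeta_i$ in case (D). The pair $(x,\zeta)$ is second-order stationary for $\Psi_\beta$, and $\Phi(w)=\kappa\Psi_\beta(x,\zeta)$.
3. The map $\mathcal A\zeta=(A_i\zeta_i)_i$ is surjective on $\mathcal S$.

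*Proof.* *Part 1.* Each $f_i$ is a coercive function of $A_ix$. On a sublevel set of $F_\beta$, all $A_i\hat x_i$ and all $\hat x_i-\bar x$ are therefore bounded. So is $\bar x$, because $\bigcap_i\ker A_i=\{0\}$. The bound on $\Phi(w^\circ)$ follows because $\|\Omega^\dagger\|\le1$ and $\beta\|\mathbf L\|$ is bounded uniformly in $\beta$.

*Part 2.* In case (C), write $w_i=x+\zeta_i$ with $\sum_i\zeta_i=0$. Then (4) is exactly $\Psi_\beta$.

In case (D), write $w_{i^\pm}=x+\eta_i\pm\zeta_i$ with $\sum_i\eta_i=0$. The map $R(t)$ multiplies $\zeta$ by $e^{-\mathrm it}$ and acts on $\eta$ with non-integer frequencies. On the $\eta$-subspace we have $\beta\mathbf L\succeq(\mu+1)\mathbf I$, so $\Phi$ is strongly convex in $\eta$.

At $\eta=0$, the function $t\mapsto\nabla F_\beta(\operatorname{Re}R(t)w)$ is $2\pi$-periodic. Its mean against any non-integer frequency vanishes, so $\nabla_\eta\Phi=0$ there. Strong convexity now forces $\eta=0$ at every stationary point. On the subspace $\eta=0$ we have $\Phi=2\Psi_\beta$.

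*Part 3.* Case (D) is immediate. In case (C), choose preimages $\zeta_i$ separately. Write their sum as $\sum_i\nu_i$ with $A_i\nu_i=0$, and replace $\zeta_i$ by $\zeta_i-\nu_i$. ∎

The next lemma shows that local optimality of an ellipse already gives the convex envelope.

**Lemma IV.3.** Under Assumption II.4,

$$
f_i^{**}(x)=\inf_{\zeta_i}\psi_i(x,\zeta_i)=\inf_{M\in\mathcal K_i}g_i(q_i(x)+M). \tag{6}
$$

Every second-order stationary point of $\psi_i(x,\cdot)$ attains this value.

*Proof.* Denote the last expression in (6) by $\check f_i(x)$. It is the infimum of $g_i(v,N_1,\dots,N_r)$ subject to the jointly convex constraints $N_j\succeq Z_j^\top Z_j$. Hence $\check f_i$ is a finite convex function below $f_i$. With Jensen's inequality, this gives

$$
\check f_i\le f_i^{**}\le\inf_{\zeta_i}\psi_i .
$$

Conversely, fix $M\in\mathcal K_i$. Since $d_j\ge3n_j$, there are $d_j\times n_j$ matrices $P_j,P_j'$ whose columns together are orthonormal and orthogonal to those of $Z_j$. By surjectivity of $A_i$, choose $\zeta_i$ so that, along $x+\xi_i(t)$, the vector $v$ is constant and block $j$ equals

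$$
Z_j+(P_j\cos t+P_j'\sin t)M_j^{1/2}.
$$

Its Gram matrix is $Z_j^\top Z_j+M_j$ for every $t$. Thus $\psi_i(x,\zeta_i)=g_i(q_i(x)+M)$, which proves (6).

Now let $\zeta_i$ be second-order stationary. Write block $j$ along its ellipse as $Z_j+U_jE_j(t)$, where

$$
U_j\in\mathbb R^{d_j\times2n_j},\qquad
E_j(t)=\begin{bmatrix}\cos t\,\mathbf I_{n_j}\\ \sin t\,\mathbf I_{n_j}\end{bmatrix}.
$$

The matrices $U_j$ can be varied freely and independently. Let $\Gamma(t)=\nabla g_i(q_i(x+\xi_i(t)))$, with symmetric matrix blocks $\Gamma_j(t)$, and set $S_j=\langle E_j\Gamma_jE_j^\top\rangle$. We claim that $S_j\succeq0$.

Stationarity in $U_j$ reads

$$
Z_j\langle\Gamma_jE_j^\top\rangle+U_jS_j=0 .
$$

If $[Z_j,U_j]$ has full column rank, this gives $S_j=0$. Otherwise its rank is less than $3n_j\le d_j$, so some unit vector $\nu$ is orthogonal to all its columns. Replace $U_j$ by $U_j+\epsilon\nu b^\top$, with $b\in\mathbb R^{2n_j}$. The Gram matrix changes by exactly $\epsilon^2E_j^\top bb^\top E_j$, so $\psi_i$ changes by $\epsilon^2b^\top S_jb+O(\epsilon^4)$. Second-order stationarity proves the claim.

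Keep $\Gamma$ fixed and consider

$$
\ell(\zeta')=\big\langle\Gamma(t)\cdot q_i(x+\operatorname{Re}e^{-\mathrm it}\zeta')\big\rangle .
$$

This is a quadratic function with quadratic part $\sum_j\operatorname{tr}(U_j'S_jU_j'^\top)\ge0$, where $U_j'$ corresponds to $\zeta'$. Its gradient at $\zeta_i$ equals that of $\psi_i(x,\cdot)$, which is zero. So $\zeta_i$ minimizes $\ell$. Convexity of $g_i$ now gives

$$
\psi_i(x,\zeta')-\psi_i(x,\zeta_i)\ge\ell(\zeta')-\ell(\zeta_i)\ge0 .\qquad∎
$$

**Remark 2.** The factor three in Assumption II.4 cannot be replaced by two in this lemma. For $(\|x\|^2-1)^2$ on $\mathbb R^2$ and $0<\|x\|<1$, the convex envelope vanishes, but no ellipse centered at $x$ lies in the unit circle.

**Proposition IV.1.** For every $\varepsilon>0$ there is $\beta_0\in(0,1]$ with the following property. If $0<\beta\le\beta_0$, every second-order stationary point of $\Psi_\beta$ with value at most $C_0$ has value at most $\inf f_{\rm cvx}+\varepsilon$.

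*Proof.* Otherwise there are counterexamples along a sequence $\beta\to0$. By Lemma II.2, all $A_ix$ and $A_i\zeta_i$ are bounded along this sequence, and hence so is $x$. Since $\Psi_0$ depends on $\zeta$ only through $\mathcal A\zeta$, stationarity makes $\zeta$ orthogonal to the kernel of $\mathcal A$ in $\mathcal S$. Thus $\zeta$ is bounded too.

A subsequence converges to a second-order stationary point $(x,\zeta)$ of $\Psi_0$ with value at least $\inf f_{\rm cvx}+\varepsilon$. Because $\mathcal A$ is surjective, each $A_i\zeta_i$ can be varied while the others stay fixed. Each $\zeta_i$ is therefore second-order stationary for $\psi_i(x,\cdot)$. Lemma IV.3 gives $\Psi_0(x,\zeta)=f_{\rm cvx}(x)$.

The smooth function $\Psi_0(\cdot,\zeta)$ lies above $f_{\rm cvx}$, touches it at $x$, and has zero gradient there. Hence $f_{\rm cvx}'(x;e)\le0$ for every direction $e$. By convexity, $f_{\rm cvx}'(x;e)\ge-f_{\rm cvx}'(x;-e)\ge0$. So $x$ minimizes $f_{\rm cvx}$, a contradiction. ∎

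**Proof of Theorem III.2.** Apply Proposition IV.1 with $\varepsilon/2$. Theorem III.1 and Lemma IV.2 show that almost surely, for all small $\alpha$,

$$
\limsup_k\Phi(u^k)\le\kappa(\inf f_{\rm cvx}+\varepsilon). \tag{7}
$$

Every block of $\operatorname{Re}R(t)u^k$ has time mean $\bar x^k$. Jensen's inequality gives $\kappa f_{\rm cvx}(\bar x^k)\le\Phi(u^k)$, which proves the first claim.

If $\hat x^k$ converges, then (2) shows that the state converges to $(\mathbf 1\otimes x,\alpha\nabla F(\mathbf 1\otimes x))$ for some $x$. By (7), $x$ lies in a bounded set independent of $\alpha$. Hence $\lim_k u^k=\mathbf 1\otimes x+O(h)$, and $\lim_k\Phi(u^k)\ge\kappa\inf f-O(h)$. If the gap exceeds $\varepsilon$, this contradicts (7) for small $\alpha$. ∎

### C. Proof of Theorem III.3

It remains to exclude small persistent oscillations near the solution, uniformly in $\beta$.

**Lemma IV.4.** Under Assumptions II.4 and II.6, $x^\star$ is the unique minimizer of $f$, each $\nabla^2f_i(x^\star)\succeq0$, and $\nabla^2f(x^\star)\succ0$. Moreover, there is $\varepsilon_0>0$ such that, for every $\beta>0$, the only stationary point of $\Psi_\beta$ with value at most $f(x^\star)+\varepsilon_0$ is $(x^\star,0)$.

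*Proof.* Write

$$
q_i(x^\star+e)=q_i^\star+J_ie+Q_i(e,e),
$$

where $Q_i$ is symmetric bilinear and $Q_i(e,e)\in\mathcal K_i$. Put $\Lambda_i=\nabla g_i(q_i^\star)$ and $H_i=\nabla^2g_i(q_i^\star)\succ0$.

Zero gap implies $f_i^{**}(x^\star)=f_i(x^\star)$ for all $i$, so $M=0$ is optimal in (6) at $x^\star$. Together with $\nabla f(x^\star)=0$, this gives

$$
\Lambda_i\cdot M\ge0\quad(M\in\mathcal K_i),\qquad
\sum_i\Lambda_i\cdot J_ie=0\quad(e\in\mathbb R^n). \tag{8}
$$

We have $e\cdot\nabla^2f_i(x^\star)e=J_ie\cdot H_iJ_ie+2\Lambda_i\cdot Q_i(e,e)$. The Hessian claims follow, since $e\mapsto(J_ie)_i$ is injective by Assumption II.6.

At a point $(x^\star+e,\zeta)$, define

$$
r_i(t)=q_i(x^\star+e+\xi_i(t))-q_i^\star,\qquad
\rho^2=\sum_i\langle\|r_i\|^2\rangle .
$$

Below, $c,C>0$ are independent of $\beta$, $e$ and $\zeta$. Each $r_i$ is a trigonometric polynomial of degree at most two, so $\max_t\|r_i(t)\|\le C\rho$. Its mean is

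$$
\langle r_i\rangle=J_ie+N_i,\qquad
N_i=Q_i(e,e)+\langle Q_i(\xi_i,\xi_i)\rangle\in\mathcal K_i .
$$

Thus $(J_ie)_i$ is within distance $\rho$ of $-\prod_i\mathcal K_i$. Assumption II.6 and compactness of the unit sphere give

$$
\|e\|\le C\rho,\qquad\|N_i\|\le C\rho. \tag{9}
$$

Taking traces in $N_i$ shows that the matrix blocks of $A_i\xi_i(t)$ are $O(\sqrt\rho)$. Consequently,

$$
Q_i(e,e)=O(\rho^2),\qquad Q_i(e,\xi_i)=O(\rho^{3/2}). \tag{10}
$$

Convexity and $H_i\succ0$ imply

$$
g_i(q_i^\star+r)\ge g_i(q_i^\star)+\Lambda_i\cdot r+c\min\{\|r\|,\|r\|^2\}.
$$

Averaging, summing and using (8), we obtain

$$
\Psi_\beta(x^\star+e,\zeta)-f(x^\star)\ge\frac{c\rho^2}{1+C\rho}. \tag{11}
$$

With $\zeta=0$, (9) and (11) prove uniqueness of $x^\star$. Inequality (11) also lets us make $\rho$ as small as we wish by choosing $\varepsilon_0$.

Now differentiate along the curve $s\mapsto(x^\star+s^2e,s\zeta)$ at $s=1$. The even and odd parts of $r_i$ under $t\mapsto t+\pi$ are

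$$
r_i^{\rm ev}=J_ie+Q_i(e,e)+Q_i(\xi_i,\xi_i),\qquad
r_i^{\rm od}=J_i\xi_i+2Q_i(e,\xi_i).
$$

The derivative of $r_i$ with respect to $s$ is

$$
r_i'=2r_i^{\rm ev}+r_i^{\rm od}+2Q_i(e,e)+4Q_i(e,\xi_i).
$$

Its mean lies in $2J_ie+\mathcal K_i$, so (8) gives $\sum_i\Lambda_i\cdot\langle r_i'\rangle\ge0$. Even and odd parts are orthogonal in the mean, so

$$
\sum_i\big\langle H_ir_i\cdot(2r_i^{\rm ev}+r_i^{\rm od})\big\rangle\ge c\rho^2 .
$$

For $\rho\le1$ we have $\nabla g_i(q_i^\star+r_i)=\Lambda_i+H_ir_i+O(\rho^2)$. Combining these facts with (10),

$$
\frac{d}{ds}\Big|_{s=1}\Psi_\beta(x^\star+s^2e,s\zeta)
\ge c\rho^2-C\rho^{5/2}+\tfrac\beta2\|\zeta\|^2 .
$$

At a stationary point the left side vanishes. For sufficiently small $\rho$, this forces $\rho=0$ and $\zeta=0$. Then $e=0$ by (9). ∎

**Proof of Theorem III.3.** Choose $\beta_0$ from Proposition IV.1 with $\varepsilon=\varepsilon_0$, and fix $\beta\le\beta_0$. By Lemmas IV.2 and IV.4, the only second-order stationary point of $\Phi$ in $\{\Phi\le\kappa C_0\}$ is $w^\star=\mathbf 1\otimes x^\star$. Hence $w^\infty=w^\star$ almost surely.

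Both $\nabla^2F(w^\star)$ and $\mathbf L$ are positive semidefinite. They have no common nonzero null vector, because $\nabla^2f(x^\star)\succ0$. Thus $\nabla^2F_\beta(w^\star)\succ0$, and (4) gives $\nabla^2\Phi(w^\star)\succ0$. Part 3 of Theorem III.1 proves linear convergence.

For the perturbed problem, keep $\mathbf L$ fixed and denote the potential by $\Phi^\tau$. We may choose $C_0$ at the outset so that $\Phi^\tau(w^\circ)\le\kappa C_0$ for all $\|\tau\|\le1$. The functions $\Phi^\tau$ are coercive uniformly in these $\tau$, and they converge to $\Phi$ in $C^2$ on compact sets as $\tau\to0$. Their second-order stationary points with value at most $\kappa C_0$ can therefore accumulate only at $w^\star$.

For small $\tau$, all these points lie in a fixed ball around $w^\star$ on which $\Phi^\tau$ is strongly convex. If $x^\tau$ is a global minimizer of $\sum_if_i^\tau$, then $x^\tau\to x^\star$, and $\mathbf 1\otimes x^\tau$ is stationary for $\Phi^\tau$. It is thus the unique stationary point in that ball. In particular, $x^\tau$ is unique, and Theorem III.1 again applies. ∎

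### D. Proof of Corollary III.1

The terms assigned to one node form a star containing at most one anchor. Their difference vectors can therefore be prescribed independently, so $A_i$ is surjective. Each block is $3\times1$, and $g_i$ is a sum of squares with positive definite Hessian. The Hessian of $(\|z\|^2-d^2)^2$ is at least $-4d^2\mathbf I$, which gives the curvature bound. At the true configuration $f=0$, while $f_{\rm cvx}\ge0$, so the gap vanishes.

It remains to verify condition 2 of Assumption II.6, which also implies $\bigcap_i\ker A_i=\{0\}$. Let $e_j$ be velocities, zero at the anchors, with

$$
(p_j-p_l)\cdot(e_j-e_l)\le0\qquad(\{j,l\}\in\mathcal M).
$$

The Voronoi cell of each sensor is bounded, since the sensor is interior to the convex hull. For a Delaunay edge incident to a sensor, let $\sigma_{jl}>0$ be the area of the dual Voronoi facet divided by $\|p_j-p_l\|$. The area-weighted normals of a bounded polytope sum to zero. Hence $\sum_l\sigma_{jl}(p_j-p_l)=0$ at every sensor $j$, and summing over these edges gives

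$$
\sum_{\{j,l\}}\sigma_{jl}\,(p_j-p_l)\cdot(e_j-e_l)=0 .
$$

Every summand is nonpositive, so all of them vanish. Edges between anchors also keep their length.

Thus $e$ agrees with an infinitesimal rigid motion on the vertices of each Delaunay tetrahedron. Tetrahedra sharing a triangle have the same motion, and the tetrahedra are connected through triangles because they tile the convex hull. So $e$ is a single infinitesimal rigid motion. It vanishes on the anchors, which affinely span $\mathbb R^3$, and hence $e=0$. ∎

## V. Numerical Example

All values in this section are computed exactly, without simulation.

Place one sensor at the origin. Place 35 anchors at equal spacing on the horizontal unit circle centered at $(0,0,1)$, and one anchor at $(0,0,-1)$. The sensor measures its distance to all 36. On the vertical axis, (5) becomes

$$
f(0,0,t)=36t^4-136t^3+144t^2,\qquad
\frac{d}{dt}f(0,0,t)=24t(2t-3)(3t-4).
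$$

By symmetry, $x^{\rm sp}=(0,0,\frac32)$ is stationary. Its residuals are $-\frac34$ for the upper anchors and $\frac{21}4$ for the lower one. Therefore

$$
f(x^{\rm sp})=\tfrac{189}4,\qquad
\nabla^2f(x^{\rm sp})=\operatorname{diag}(56,56,36).
$$

This is a nondegenerate spurious local minimizer. However, an upper anchor at $c_i$ has Hessian $-3\mathbf I+8z_iz_i^\top$ there, where $z_i=x^{\rm sp}-c_i$.

Now take $N\ge2$ widely separated copies of this configuration. The objective has at least $2^N$ nondegenerate local minimizers, and only one is global. Start each sensor independently from the same law, relative to its own anchors, with positive density near $x^{\rm sp}$. Gradient descent with a small step-size then succeeds with probability at most $(1-p)^N$, for some $p>0$ independent of $N$.

Each sensor is interior to the hull of its own anchors, so every nonzero motion lengthens one of its ranges. Assumption II.6 holds, and so does the kernel condition in (C). On the complete graph, near any of these $2^N$ minimizers $x$, the quadratic part of $\Phi=\Psi_\beta$ is

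$$
\tfrac12e^\top\nabla^2f(x)e+\tfrac14\sum_i\zeta_i^*\big(\nabla^2f_i(x)+\beta\mathbf I\big)\zeta_i .
$$

This identifies the role of the mixing strength.

- For $\beta>3$, the form is positive definite. By Theorem III.1, **EXTRA** with a small step-size remains trapped when $w^\circ$ is near one of the spurious points.
- For $\beta<3$, each of these spurious points is a strict saddle of $\Phi$. Indeed, for the upper anchors of a misplaced sensor, choose $\zeta_i\perp z_i$, not all zero, with $\sum_i\zeta_i=0$. This imposes three linear conditions on a space of dimension 70.
- For sufficiently small $\beta$, Theorem III.3 gives convergence to the true positions with probability tending to one as $\alpha\to0$.

All $2^N$ minimizers survive a small perturbation into general position. The Delaunay neighbors of each sensor are among its own anchors, so such examples also occur within Corollary III.1.

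## VI. Conclusions

With weak mixing, disagreement between the agents of **EXTRA** supplies the variables of a convex relaxation. For convex functions of Gram matrices, the algorithm solves this relaxation to any prescribed accuracy using only gradients of the non-convex objectives. When the relaxation is tight and nondegenerate, the oscillations die out and the agents agree on the global minimizer, however many spurious local minimizers there are.

The thresholds $\beta_0$ and $\alpha_0$ come from compactness arguments, and we do not prove a polynomial bound on the running time. Such a bound remains open, as do the initialization $\hat y^0=0$ and the case of one copy per node on sparse graphs.
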